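# Hidden Monotonicity and an Exponential Interior-Point Lower Bound for a Class of Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quasi-variational inequalities with mapping $F$ and feasible sets $\{y \mid Ey\le c(x)\}$. Facchinei, Kanzow and Sagratella analyzed a potential reduction algorithm for these problems when $JF$ is positive definite and $Jc$ is suitably small. We ask whether their condition makes the problem tractable, and whether it makes their algorithm efficient. Under weaker assumptions, we show that the problem is, up to a feasibility check, a monotone inclusion in the variable $F(x)$. For affine rational data this gives an exact polynomial-time algorithm, with no constraint qualification. In contrast, we construct affine problems of polynomial encoding length in $n$ variables, with $JF=I$ and arbitrarily small $Jc$, on which the potential reduction algorithm needs $2^{n-1}-1$ iterations to reach polynomially many digits of accuracy. This holds for all centering parameters and Armijo stepsizes, under mild size bounds on the starting point and the remaining parameters.

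**Key Words:** Quasi-variational inequality; Monotone operator; Ellipsoid method; Potential reduction; Iteration complexity

**Mathematics Subject Classification:** 90C33, 90C51, 90C60

## 1 Introduction

We study the complexity of the Quasi-Variational Inequality (QVI) with linear constraints and variable right-hand side. Given $F:\mathbb R^n\to\mathbb R^n$, $c:\mathbb R^n\to\mathbb R^m$ and a nonzero matrix $E\in\mathbb R^{m\times n}$, it asks for a point $x\in K(x)$ such that

$$F(x)^T(y-x)\ge 0\qquad\forall y\in K(x):=\{y\in\mathbb R^n\mid Ey\le c(x)\}.\tag{1}$$

This format includes Linear Complementarity Problems (LCPs). It also includes convex generalized Nash games in which the rivals set the right-hand sides of each player's linear constraints.

Facchinei, Kanzow and Sagratella [8] apply the potential reduction method of Monteiro and Pang [18] to the KKT system of (1). They prove that its Newton matrices are nonsingular, so that its accumulation points are solutions, if for all $x$

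$$JF(x)\text{ is positive definite}\quad\text{and}\quad \|Jc(x)\|\le\frac{\mu^+(x)}{\|JF(x)^{-1}\|\,\|E\|}.\tag{2}$$

Here $\mu^+(x)$ is the least *positive* eigenvalue among the principal submatrices of the symmetric part of $E\,JF(x)^{-1}E^T$. This constant is designed for linearly dependent constraints, for which the earlier condition of [5] forces $Jc=0$. Two questions arise that, to our knowledge, have not been considered. *Does (2) make the QVI tractable? And is the potential reduction algorithm efficient under (2)?*

The available theory does not settle either one. Fixed-point results in the tradition of [3], such as [20, 24], need $K$ to satisfy a global Lipschitz condition whose constant is small compared with the conditioning of $F$. The refined nonsingularity criteria of [6] give no iteration bounds. The recent method of [10] relies on calmness or on a moving set structure, and its authors stress that $x\mapsto N_{K(x)}(x)$ is not monotone.

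For affine data, (2) produces an LCP with a $P_0$-matrix, and such LCPs are NP-hard in general [13]. The interior-point bounds of [7, 13, 16] require a $P_*(\kappa)$-matrix, which (2) does not provide. On the negative side, exponential iteration counts are known for linear programs with exponentially many constraints [4] or exponentially long coefficients [1, 11]. These counts are still polynomial in the input length.

Our main contributions are the following.

- **Hidden monotonicity.** Under Assumptions 1 and 2 below, which follow from (2) and put no bound on $\|Jc\|$, a natural operator in the variable $p=F(x)$ is monotone (Theorem 1). The solutions of (1) are the feasible points that correspond to its zeros. For solvable problems with $F$ strongly monotone, $c$ Lipschitz and $K$ nonempty-valued, an $\varepsilon$-residual is then reached with a number of evaluations of $F^{-1}$ that is logarithmic in $1/\varepsilon$ (Theorem 3).
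- **Polynomial solvability.** For affine rational data satisfying the same two assumptions, one can decide solvability, find an exact solution, and optimize a linear function over the solution set in polynomial time (Theorem 4). This yields a polynomially solvable class of LCPs that contains the monotone ones and is not contained in the $P_*(\kappa)$ classes.
- **An exponential lower bound.** On explicit affine problems of polynomial encoding length that satisfy (2), the algorithm of [8] needs $2^{n-1}-1$ iterations to gain polynomially many digits (Theorem 6). The required bounds on the starting point and parameters cover the choices made in [8]. The same count holds for classical wide-neighborhood methods from their usual starting points.

For constant $K$, our operator is the one behind Mosco's dual variational inequality [19]. For moving sets, a reduction to a monotone problem by a change of variables appears in [24]. Our algorithms combine Tseng's extragradient step [23] with the ellipsoid method. The latter was applied to monotone problems in [15] and coupled with an extra gradient step in [2]. The lower bound follows the pattern of Klee and Minty [12]. It uses iterated tent maps, as in [22], and counts segments of a polygonal path, as in [1].

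Section 2 fixes the setting. Section 3 contains the positive results and Section 4 the lower bounds. A lemma on parametric linear programs is proved in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi_Y$ is the Euclidean projection onto $Y$, and $\mathbf 1$ is the all-ones vector. Positive (semi)definite matrices need not be symmetric. $E_i$ is the $i$-th row of $E$, and $E_B$ consists of the rows indexed by $B$. We write $V$ for the range of $E^T$. A *basis* is an index set $B$ whose rows form a basis of $V$. We put $E_B^+:=E_B^T(E_BE_B^T)^{-1}$ and $\chi:=\max_B\|E_B^+\|$.

## 2 Problem Setting and Interior-Point Algorithm

We work with two assumptions.

**Assumption 1** *The mapping $c$ is $C^1$, and $F$ is a $C^1$-diffeomorphism of $\mathbb R^n$ onto an open convex set $\Omega$.*

We write $G:=F^{-1}$ and $M(x):=(E-Jc(x))\,JF(x)^{-1}E^T$.

**Assumption 2** *For every $x$ and every basis $B$, the principal submatrix $M_{BB}(x)$ is positive semidefinite.*

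**Proposition 1** *If $F$ and $c$ are $C^1$ and (2) holds for all $x$, then Assumptions 1 and 2 hold.*

*Proof* The mapping $F$ is strictly monotone with nonsingular Jacobian, so it is a diffeomorphism onto an open set $\Omega$. It is also maximal monotone. Hence its range lies between a convex set and the closure of that set [21, Theorem 12.41]. Being open, $\Omega$ is the interior of this convex set.

The second claim is the estimate behind [8, Theorem 5]. For a basis $B$, the matrix $E_BJF(x)^{-1}E_B^T$ is positive definite, and therefore

$$\xi^TM_{BB}(x)\xi\ge\big(\mu^+(x)-\|Jc(x)\|\,\|JF(x)^{-1}\|\,\|E\|\big)\|\xi\|^2\ge0.\qquad\square$$

Assumption 2 is not a smallness condition. If $JF=I$ and $Q$ is positive semidefinite, replacing $K(x)$ by $K(x)-Qx$ adds $EQE^T$ to $M$. This preserves the assumption however large $Q$ is.

We next recall the algorithm of [8]. For $z=(x,\lambda,w)$, let $H(z):=(u,r,v)$, where

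$$u:=F(x)+E^T\lambda,\qquad r:=Ex-c(x)+w,\qquad v:=(\lambda_iw_i)_{i=1}^m.$$

A point $x$ solves (1) if and only if $H(x,\lambda,w)=0$ for some $\lambda,w\ge0$. For a parameter $\zeta>m$, the potential function on $Z_I:=\{z\mid\lambda,w,r>0\}$ is

$$\psi(z):=\zeta\log\|H(z)\|^2-\sum_{i=1}^m(\log r_i+\log v_i).$$

**Algorithm 1: Potential Reduction**

**(S.0)** Choose $z^0\in Z_I$ and $\gamma\in(0,1)$, and set $k:=0$.

**(S.1)** Choose $\rho_k\in[0,1)$, put $\tau_k:=\rho_k(\mathbf 1^Tr^k+\mathbf 1^Tv^k)/(2m)$, and solve
$$JH(z^k)d^k=-H(z^k)+(0,\tau_k\mathbf 1,\tau_k\mathbf 1).$$

**(S.2)** Choose $t_k\in(0,1]$ such that $z^{k+1}:=z^k+t_kd^k$ lies in $Z_I$ and
$$\psi(z^{k+1})\le\psi(z^k)+\gamma t_k\nabla\psi(z^k)^Td^k.\tag{3}$$

**(S.3)** Increase $k$ by one and return to (S.1).

In [8] the stepsize is found by backtracking. We allow every stepsize that passes (S.2), which makes our lower bound stronger.

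## 3 Hidden Monotonicity

### 3.1 The Dual Operator

Neither (2) nor our assumptions prevent $K(x)$ from being empty. We deal with this by giving priority to the constraints in their natural order, as in preemptive goal programming. For $b\in\mathbb R^m$, define recursively

$$\hat b_i:=\max\big\{b_i,\ \inf\{E_iy\mid E_jy\le\hat b_j\ \ \forall j<i\}\big\},\qquad i=1,\dots,m,$$

and put

$$P(b):=\{y\mid Ey\le\hat b\},\qquad S(p,b):=\operatorname{argmin}\{p^Ty\mid y\in P(b)\}.$$

The following lemma is proved in the Appendix.

**Lemma 1**

*(a) $P(b)$ is nonempty, and it equals $\{y\mid Ey\le b\}$ whenever this set is nonempty. For rational data, $\hat b$ is computable in polynomial time.*

*(b) $S(p,b)$ is nonempty if and only if $p\in\mathcal C:=\{-E^T\lambda\mid\lambda\ge0\}$. The graph of $S$ is closed.*

*(c) For every $y\in S(p,b)$ and $b'\in\mathbb R^m$ there is $y'\in S(p,b')$ with*
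$$y'-y\in\operatorname{conv}\{E_B^+(b'-b)_B\mid B\text{ a basis}\}.$$

For consistent systems, part (c) is a directional form of the known Lipschitz continuity of solutions of linear programs [17]. What matters here is that it survives the relaxation and is expressed in the *unrelaxed* vectors $b$ and $b'$.

Let $\hat K(x):=P(c(x))$. Denote by $\mathrm{SOL}$ the solution set of (1), and by $\widehat{\mathrm{SOL}}$ the solution set with $\hat K$ in place of $K$. By Lemma 1(a),

$$\mathrm{SOL}=\widehat{\mathrm{SOL}}\cap\{x\mid Ex\le c(x)\}.\tag{4}$$

We define the *dual operator*

$$T(p):=G(p)-S\big(p,c(G(p))\big),\qquad p\in\Omega.$$

Then $x\in\widehat{\mathrm{SOL}}$ if and only if $0\in T(F(x))$.

**Theorem 1** *Suppose that Assumption 1 holds. If Assumption 2 holds, then $T$ is monotone. Conversely, if $T$ is monotone whenever arbitrary constant vectors are added to $F$ and $c$, then Assumption 2 holds.*

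*Proof* Let $p=F(x)$, $p'=F(x')$, $y\in S(p,c(x))$ and $y'\in S(p',c(x'))$. Write $\Delta p:=p'-p$, $\Delta x:=x'-x$ and $\Delta c:=c(x')-c(x)$. We must show that $\Delta p^T(y'-y)\le\Delta p^T\Delta x$.

Fix a basis $B$. Since $p,p'\in\mathcal C\subseteq V$, we have $\Delta p=E_B^T\xi$ for some $\xi$. As $\Omega$ is convex, the curve $x(t):=G(p+t\Delta p)$ is defined on $[0,1]$. Its velocity is $JF(x(t))^{-1}E_B^T\xi$. Hence

$$\Delta p^T(\Delta x-E_B^+\Delta c_B)=\xi^T(E_B\Delta x-\Delta c_B)=\int_0^1\xi^TM_{BB}(x(t))\,\xi\,dt\ge0.$$

This holds for every basis, so Lemma 1(c) gives a point $\tilde y\in S(p,c(x'))$ with

$$\Delta p^T(\tilde y-y)\le\Delta p^T\Delta x.$$

The points $\tilde y$ and $y'$ minimize the costs $p$ and $p'$ over the same polyhedron. Therefore $\Delta p^T(y'-\tilde y)\le0$. Adding the last two inequalities proves monotonicity.

For the converse, fix $x$, a basis $B$ and a vector $\xi$. Add constants so that $F(x)=-E_B^T\mathbf 1$, $c_B(x)=E_Bx$, and $c_i(x)>E_ix$ for $i\notin B$. For small $t\ge0$ put

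$$p(t):=F(x)+tE_B^T\xi,\qquad x(t):=G(p(t)),\qquad e(t):=E_B^+\big(E_Bx(t)-c_B(x(t))\big).$$

The point $x(t)-e(t)$ lies in $K(x(t))$ with active set $B$. The multiplier $\mathbf 1-t\xi\ge0$ shows that it is optimal for the cost $p(t)$. Thus $e(t)\in T(p(t))$, and $e(0)=0$. Monotonicity gives

$$t\,\xi^T\big(E_Bx(t)-c_B(x(t))\big)\ge0.$$

Dividing by $t^2$ and letting $t\downarrow0$, we obtain $\xi^TM_{BB}(x)\xi\ge0$. $\square$

The proof integrates along a line in the variable $p$, whose preimage is usually curved. This is why a pointwise condition such as (2) suffices, with no comparison between $Jc$ and $JF$ at different points.

### 3.2 Nonlinear Problems

For $p\in\Omega$ and $s>0$, let

$$x:=G(p),\qquad y:=\Pi_{\hat K(x)}(x-p/s),\qquad e:=x-y,\qquad\bar p:=p-se.\tag{5}$$

The vector $e$ is the natural residual of the relaxed QVI, and it vanishes exactly when $x\in\widehat{\mathrm{SOL}}$. Since $x-p/s-y=-\bar p/s$ is normal to $\hat K(x)$ at $y$, we have $y\in S(\bar p,c(x))$. If $\bar p\in\Omega$, we can therefore define

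$$\bar x:=G(\bar p),\qquad\bar y:=\Pi_{S(\bar p,c(\bar x))}(y),\qquad\bar e:=\bar x-\bar y\in T(\bar p).\tag{6}$$

**Lemma 2** *Suppose that Assumptions 1 and 2 hold, that $\bar p\in\Omega$, and that*

$$\|\bar x-x\|+\chi\|c(\bar x)-c(x)\|\le\frac{1}{2s}\|\bar p-p\|.\tag{7}$$

*Then $2\bar e^Te\ge\|\bar e\|^2+\frac34\|e\|^2$, and $\bar e^T(p-p^*)\ge s\,\bar e^Te$ for every zero $p^*$ of $T$.*

*Proof* Lemma 1(c) gives $\|\bar y-y\|\le\chi\|c(\bar x)-c(x)\|$. So (7) implies $\|\bar e-e\|\le\|e\|/2$, and squaring gives the first inequality. The second is a restatement of $\bar e^T(\bar p-p^*)\ge0$, which holds by Theorem 1. $\square$

Our first application concerns the shape of the solution set.

**Theorem 2** *Under Assumptions 1 and 2, the set $F(\widehat{\mathrm{SOL}})$ is convex. If, in addition, $K$ is nonempty-valued near each point of $\mathrm{SOL}$, then $\mathrm{SOL}$ is either empty or equal to $\widehat{\mathrm{SOL}}$.*

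*Proof* Let $p$ be a convex combination of two zeros of $T$. Then $p\in\Omega\cap\mathcal C$, so $S(p,c(x))$ contains a point $y^\circ$. The point $y$ in (5) minimizes $p^Ty+\frac s2\|y-x\|^2$ over $\hat K(x)$, which gives $\|e\|\le\|y^\circ-x\|$ for all $s$. Hence $\bar p\to p$ as $s\downarrow0$. Since $G$ and $c$ are locally Lipschitz, (7) holds for small $s$.

Applying monotonicity to $\bar p$ and each of the two zeros yields $\bar e^T(\bar p-p)\ge0$, that is, $\bar e^Te\le0$. By Lemma 2, $e=0$, so $p$ is a zero of $T$.

In particular, $\widehat{\mathrm{SOL}}$ is connected. Its subset $\mathrm{SOL}$ is relatively closed by (4). Under the additional hypothesis, $\hat K=K$ near each solution, so this subset is also relatively open. $\square$

The additional hypothesis holds if $Ey<c(x)$ is solvable for each $x\in\mathrm{SOL}$. It therefore follows from the constraint qualification (a2) of [8, Theorem 12].

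**Theorem 3** *Suppose that Assumptions 1 and 2 hold, that $F$ is strongly monotone with constant $\sigma$, and that $c$ is Lipschitz with constant $L_c$. Suppose that (1) has a solution $x^*$ with $\|F(x^*)\|\le R$. Put $s:=\sigma/(2+2\chi L_c)$.*

*(a) For any $p^0$, let $p^{k+1}:=p^k-s\bar e^k$, where $\bar e^k$ is given by (5)–(6) at $p^k$. Then $G(p^k)$ converges to a point of $\widehat{\mathrm{SOL}}$.*

*(b) For $\varepsilon>0$, the central-cut ellipsoid method with cut vectors $\bar e$ finds a point $x$ with $\|x-\Pi_{\hat K(x)}(x-F(x)/s)\|\le\varepsilon$ after at most*
$$2n(n+1)\log\Big(1+\frac{2R}{s\varepsilon}\Big)$$
*cuts.*

*Proof* Strong monotonicity gives $\Omega=\mathbb R^n$ and makes $G$ Lipschitz with constant $1/\sigma$. So (7) always holds.

(a) By Lemma 2, every zero $p^*$ of $T$ satisfies

$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-\tfrac34s^2\|e^k\|^2.$$

Thus $\{p^k\}$ is bounded and $e^k\to0$. We have $x^k-e^k\in S(p^k-se^k,c(x^k))$, so each accumulation point is a zero of $T$ by Lemma 1(b). Taking $p^*$ to be such a point shows that the whole sequence converges.

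(b) Put $\varrho:=s\varepsilon/2$ and start from the ball of radius $R+\varrho$ about the origin. Suppose that $\|e\|>\varepsilon$ at the current center $p$. Lemma 2 gives $\bar e\ne0$ and $2\bar e^Te\ge\|\bar e\|\|e\|$, and hence

$$\bar e^T(p-F(x^*))\ge\varrho\|\bar e\|.$$

So the halfspace $\{p'\mid\bar e^T(p'-p)\le0\}$ contains the ball of radius $\varrho$ about $F(x^*)$. Each cut multiplies the volume by at most $\exp(-1/(2n+2))$, and the bound follows by comparing volumes. $\square$

Under the additional hypothesis of Theorem 2, the limit in (a) solves (1). If $K$ is nonempty-valued, the residual in (b) is that of (1). Each step uses two exact evaluations of $F^{-1}$ and of $c$, together with linear and convex quadratic programs. Note that (2) implies $\|Jc\|\le\|E\|$, so in that case $c$ is automatically Lipschitz.

### 3.3 Affine Problems

For affine data, Assumption 1 only says that $JF$ is nonsingular. We use the following result of Grötschel, Lovász and Schrijver [9, Lemma 6.2.4 and Theorem 6.4.9].

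Suppose that a possibly empty polyhedron is generated by points and rays whose encoding lengths have a known polynomial bound. Suppose also that, for any rational point, one can in polynomial time either confirm membership or find a strictly separating hyperplane. Then linear optimization over the polyhedron, including the detection of emptiness and unboundedness, takes polynomial time.

**Theorem 4** *Let $E$ be rational, let $F$ and $c$ be affine with rational coefficients, and suppose that $A:=JF$ is nonsingular and Assumption 2 holds. Then $\mathrm{SOL}$ is a convex polyhedron. In time polynomial in the encoding length, one can decide whether it is empty and, if not, find a point in it and minimize a given rational linear function over it or detect unboundedness.*

*Proof* By Cramer's rule, $\log\chi$ is bounded above by a polynomial in the encoding length. We can therefore fix a rational $s>0$ of polynomial length for which (7) always holds.

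Let $x$ be given. If $E_ix>c_i(x)$ for some $i$, this constraint separates $x$ from $\mathrm{SOL}$. Otherwise compute (5)–(6) for $p=F(x)$. If $e=0$, then $x\in\mathrm{SOL}$ by (4). If $e\ne0$, Lemma 2 gives

$$\bar e^TA(x-x^*)\ge s\,\bar e^Te>0\qquad\forall x^*\in\mathrm{SOL}.$$

So every point outside $\mathrm{SOL}$ is strictly separated from it, and $\mathrm{SOL}$ is closed and convex. For rational $x$ the procedure takes polynomial time, by Lemma 1(a) and the polynomial solvability of convex quadratic programs [14].

For each of the $2^m$ complementarity patterns, the KKT points with that pattern form a polyhedron with a description of polynomial length. If nonempty, it is generated by points and rays of polynomial length, and so is its projection onto the $x$-space. The set $\mathrm{SOL}$ is the union of these projections. Being closed and convex, it equals the polyhedron generated by all their points and rays. The quoted result now applies. $\square$

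By Proposition 1, this covers every affine rational QVI satisfying (2), including the affine instances of the games in [8, Theorem 9]. No boundedness or nonemptiness of $K(x)$ is needed. Assumption 2 is a promise on the input, and we do not claim that it can be checked efficiently.

**Corollary 1** *Let $M\in\mathbb Q^{m\times m}$ be such that $M_{II}$ is positive semidefinite whenever the columns of $M$ indexed by $I$ are linearly independent. For every rational $q$, the problem $0\le\lambda\perp M\lambda+q\ge0$ can be solved, or shown to be unsolvable, in polynomial time.*

*Proof* The case $M=0$ is trivial. Otherwise write $M=WE^T$ with $W$ of full column rank. A set of columns of $M$ is independent exactly when the corresponding rows of $E$ are. Take $F(x):=x$ and $c(x):=q+(E-W)x$. Then $M(x)=M$, so Assumption 2 holds. Eliminating $x=-E^T\lambda$ turns the KKT system into the given LCP. Apply Theorem 4 and recover $\lambda$ by linear programming. $\square$

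Remark 1 below shows that such a matrix need not belong to any class $P_*(\kappa)$.

## 4 Lower Bounds

We first describe the problems and then prove a bound for general damped Newton sequences. In the last subsection we show that Algorithm 1 is subject to this bound.

### 4.1 A Sawtooth QVI

Let $n\ge2$, $\alpha\in(0,\frac12]$ and $\delta\in(0,1]$, and put $\ell_j:=\delta(\alpha/2)^{j-1}$. Consider the QVI with

$$\begin{aligned}F(x)&:=(x_1,\ x_2+1,\ \dots,\ x_n+1),\\ K(x)&:=\big\{y\mid y_1\ge0,\ \ y_j\ge\pm\alpha(x_{j-1}-\ell_{j-1}/2),\ \ j=2,\dots,n\big\}.\end{aligned}\tag{8}$$

There are $m=2n-1$ constraints. The two constraints on $y_j$ and their variables are marked by the superscripts $+$ and $-$. Problem (8) is a generalized Nash game in which player $j$ minimizes $\frac12F_j(x)^2$ over $x_j$. Its unique solution is $(0,\ell_2,\dots,\ell_n)$.

Here $JF=I$, $\|E\|=\sqrt2$ and $\|Jc\|=\sqrt2\alpha$. The matrix $EE^T$ is block diagonal with all-ones blocks of order one or two, so $\mu^+=1$. Hence (2) holds.

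**Remark 1** Take $\xi=(\epsilon,1,-1,0,\dots,0)$ with $\epsilon>0$. The nonzero products $\xi_i(M\xi)_i$ are $\epsilon^2$, $-\alpha\epsilon$ and $-\alpha\epsilon$. Letting $\epsilon\downarrow0$ shows that $M$ is not a $P_*(\kappa)$-matrix for any $\kappa$, even after a positive rescaling of its rows.

The function $f_j(t):=\alpha|t-\ell_{j-1}/2|$ maps each half of $[0,\ell_{j-1}]$ affinely onto $[0,\ell_j]$. By induction, $\Phi:=f_n\circ\dots\circ f_2$ is a sawtooth. More precisely, with $\bar\theta:=2^{1-n}\delta$ and $i=0,\dots,2^{n-1}$,

$$\Phi(i\bar\theta)=\ell_n\ \text{ for even } i,\qquad\Phi(i\bar\theta)=0\ \text{ for odd } i.\tag{9}$$

We measure progress by the first complementary pair, and write

$$\theta(z):=\min\{\lambda_1,w_1\},\qquad\Theta(z):=\max\{\lambda_1,w_1\}.$$

For $\lambda,w\ge0$ we have $\theta(z)^2\le v_1\le\|H(z)\|$.

**Lemma 3** *For problem (8), let $\lambda,w\ge0$ and $\|H(z)\|_\infty\le\eta\le\frac14$. Then $|x_n-\Phi(\theta(z))|\le10\eta$.*

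*Proof* From $u_1=x_1-\lambda_1$ and $r_1=w_1-x_1$ we get $|x_1-\theta(z)|\le\eta$. For $j\ge2$, the bounds on $r_j^\pm$, $u_j$ and $v_j^\pm$ give

$$\begin{gathered}\big|x_j-f_j(x_{j-1})-\min\{w_j^+,w_j^-\}\big|\le\eta,\qquad|x_j+1-\lambda_j^+-\lambda_j^-|\le\eta,\\(\lambda_j^++\lambda_j^-)\min\{w_j^+,w_j^-\}\le2\eta.\end{gathered}\tag{10}$$

The first inequality implies $x_j\ge-\eta$. The second then gives $\lambda_j^++\lambda_j^-\ge\frac12$, and the third gives $\min\{w_j^+,w_j^-\}\le4\eta$. Thus $|x_j-f_j(x_{j-1})|\le5\eta$. Each $f_j$ is $\frac12$-Lipschitz, so the accumulated error never exceeds $10\eta$. $\square$

The inequalities (10) hold for every $\eta$, as do $|w_1-\lambda_1|\le2\eta$ and $\lambda_1w_1\le\eta$. By induction on $j$, they show that $\|H\|$ has bounded level sets in $Z_I$. Hence [8, Theorem 2] guarantees that $x^k$ converges to the solution when Algorithm 1 is run with backtracking and $\limsup\rho_k<1$. Only the speed is in question.

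### 4.2 General Damped Newton Sequences

A *damped Newton step* is a step $z^+=z+td$ with $t\in(0,1]$ between points with positive $(\lambda,w)$-parts, where

$$JH(z)d=-H(z)+(0,\tau'\mathbf 1,\tau\mathbf 1),\qquad0\le\tau'\le\tau.$$

Algorithm 1 uses $\tau'=\tau$, while classical infeasible interior-point methods use $\tau'=0$.

Let $(\tilde\lambda_1,\tilde w_1)$ be the first complementary pair of $z+d$. For problem (8), the Newton equations give $\tilde w_1-\tilde\lambda_1=\tau'$ and $w_1\tilde\lambda_1+\lambda_1\tilde w_1=v_1+\tau$. Therefore

$$\tilde\lambda_1=\frac{v_1+\tau-\lambda_1\tau'}{\lambda_1+w_1},\qquad\tilde w_1=\frac{v_1+\tau+w_1\tau'}{\lambda_1+w_1}.\tag{11}$$

Fix $\Gamma\ge6$. We call the step *controlled* if both of the following hold:

- $t\tau\le\Gamma\min_iv_i$;
- $\tau'=0$ or $\Theta(z)\le\frac12$.

The central observation is that controlled steps cannot leave the set

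$$\mathcal N:=\big\{z\mid\lambda,w>0,\ \ \Theta(z)\le\Gamma\theta(z),\ \ \|H(z)\|_\infty\le\Gamma^2\theta(z)^2\big\}.$$

**Lemma 4** *For problem (8), if $z\in\mathcal N$ and the step from $z$ to $z^+$ is controlled, then the whole segment $[z,z^+]$ lies in $\mathcal N$.*

*Proof* A controlled step remains controlled when it is shortened, so it suffices to consider $z^+$. Write $\theta:=\theta(z)$ and $\theta^+:=\theta(z^+)$.

Both numerators in (11) lie between $v_1+\tau/2$ and $v_1+3\tau/2$, so they differ by a factor of at most 3. The condition $\Theta\le\Gamma\theta$ is convex, and it therefore holds at $z^+$.

Since $v_1/(\lambda_1+w_1)\ge\theta/2$ and $\lambda_1+w_1\le(1+\Gamma)\theta$, we also obtain

$$\theta^+\ge\Big(1-\frac t2\Big)\theta+\frac{t\tau}{2(1+\Gamma)\theta}.$$

Squaring and using $t\le1$ gives

$$(\theta^+)^2\ge\Big(1-\frac t2\Big)^2\theta^2+\frac{t\tau}{2(1+\Gamma)}.\tag{12}$$

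Now consider any complementary pair $(\lambda_i,w_i)$. By the Newton equation, the step multiplies its two entries by factors whose sum is $2-t+t\tau/v_i$. The arithmetic-geometric mean inequality gives

$$v_i(z^+)\le v_i\Big(1-\frac t2+\frac{t\tau}{2v_i}\Big)^2\le\Big(1-\frac t2\Big)^2v_i+\Big(1+\frac\Gamma4\Big)t\tau.$$

The affine residuals become $(1-t)u$ and $(1-t)r+t\tau'\mathbf 1$. As $1-t\le(1-t/2)^2$, it follows that

$$\|H(z^+)\|_\infty\le\Big(1-\frac t2\Big)^2\Gamma^2\theta^2+\Big(1+\frac\Gamma4\Big)t\tau.$$

For $\Gamma\ge6$ we have $2(1+\Gamma)(1+\Gamma/4)\le\Gamma^2$. By (12), the right-hand side is thus at most $\Gamma^2(\theta^+)^2$. $\square$

**Theorem 5** *Consider problem (8) with $20\Gamma^2\delta<(\alpha/2)^{n-1}$. Let $z^0,\dots,z^N$ be connected by controlled steps, with $z^0\in\mathcal N$, $\theta(z^0)\ge\delta$ and $\theta(z^N)\le\bar\theta$. Then $N\ge2^{n-1}-1$.*

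*Proof* By Lemma 4, the polygonal path through the iterates lies in $\mathcal N$. By continuity, it passes successively through points with $\theta=i\bar\theta$ for $i=2^{n-1},\dots,1$. At each of them,

$$\|H\|_\infty\le\Gamma^2\delta^2<\ell_n/20.$$

Lemma 3 and (9) show that $x_n>\ell_n/2$ there for even $i$, and $x_n<\ell_n/2$ for odd $i$. So $x_n$ alternately falls and rises $2^{n-1}-1$ times along the path. It is affine on each segment, and hence the path has at least that many segments. $\square$

**Corollary 2** *Let $\delta$ be as in Theorem 5. Consider damped Newton steps with $\tau'=0$ and $\tau\le\lambda^Tw/m$ whose iterates satisfy $\min_iv_i\ge\lambda^Tw/(m\Gamma)$. Suppose that $\lambda^0=w^0=\omega\mathbf 1$ and $\|x^0\|_\infty\le2\omega$, where $\omega\ge1$ is arbitrary. Then at least $2^{n-1}-1$ steps are needed to reach $\lambda^Tw\le\bar\theta^2$.*

*Proof* All steps are controlled. Moreover, $\theta(z^0)=\Theta(z^0)=\omega$ and $\|H(z^0)\|_\infty\le5\omega^2$, so $z^0\in\mathcal N$. Since $\theta^2\le\lambda^Tw$, Theorem 5 applies. $\square$

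For fixed $\Gamma$ and fixed rational $\alpha$, the coefficients and the accuracy can be chosen with $O(n)$ digits each. Methods of this kind are polynomial for monotone LCPs [25]. If $E$ has full row rank, Assumption 2 makes the entire matrix $M$ positive semidefinite. The exponential behavior therefore comes from linearly dependent constraints, the very case that $\mu^+$ was introduced to handle.

### 4.3 The Potential Reduction Algorithm

Algorithm 1 prescribes no neighborhood of the central path, and its centering parameters may be arbitrarily small. We show that the Armijo test alone enforces the control we need.

**Theorem 6** *Let $L\ge2n$ be an integer, and consider problem (8) with $2^{-L}\le\alpha\le\frac12$ and $\delta=2^{-150L^2}$. Run Algorithm 1 with*

$$m+1\le\zeta\le L,\qquad\gamma\ge2^{-L},\qquad\psi(z^0)\le L,\qquad\|H(z^0)\|\ge2^{-L}.$$

*Then, for all choices of $\rho_k$ and $t_k$ allowed by the algorithm,*

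$$\|H(z^k)\|>4^{1-n}\delta^2\qquad\text{for every }k<2^{n-1}-1.$$

*Proof* Put $\Gamma:=2^{70L^2}$ and note that $L\ge4$. Then

$$20\Gamma^2\delta<2^{-L^2}\le(\alpha/2)^{n-1}.$$

Let $N$ be the first index with $\theta(z^N)\le\bar\theta$. If there is none, the claim follows from $\|H\|\ge\theta^2$. Otherwise it suffices to prove $N\ge2^{n-1}-1$.

*Step 1: consequences of the potential.* Dropping the iteration index, we compute

$$\nabla\psi(z)^Td=2m-2\zeta+2\zeta\rho\,\frac{(\mathbf 1^Tr+\mathbf 1^Tv)^2}{2m\|H\|^2}-\tau\sum_{i=1}^m\Big(\frac1{r_i}+\frac1{v_i}\Big).$$

By the Cauchy–Schwarz inequality, the large fraction is at most one and the subtracted term is at least $2m\rho$. Hence $\nabla\psi^Td<0$, so all iterates satisfy $\psi\le L$. The same formula gives

$$\nabla\psi(z)^Td\le2m-\tau/\min_iv_i.\tag{13}$$

Every component of $(r,v)$ is at most $\|H\|$, so every iterate satisfies

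$$L\ge\psi(z)\ge2(\zeta-m)\log\|H\|+\log(\|H\|/v_1).\tag{14}$$

In particular, $\|H\|\le2^L$. From $\Theta-\theta=|u_1+r_1|$ we get

$$\Theta\le\|H\|^{1/2}+2\|H\|\le3\cdot2^L.$$

For $0<\omega\le1$, we conclude that

$$\Theta\ge\omega\ \Rightarrow\ \|H\|\ge(\omega/4)^2,\qquad\quad\|H\|\ge\omega\ \Rightarrow\ \theta\ge(\omega/4)^{2L}.\tag{15}$$

The first implication follows from the bound on $\Theta$. For the second, (14) gives $v_1\ge3^{-L}\omega^{2L}$, and we use $\theta=v_1/\Theta$ and $3\cdot6^L\le16^L$.

Finally, (11) gives $\tilde w_1\ge\theta/2$ for every step, so

$$\Theta(z^{k+1})\ge\theta(z^k)/2.\tag{16}$$

*Step 2: entry into $\mathcal N$.* Let $k_0\in\{0,\dots,N\}$ be the smallest index such that $\Theta(z^k)\le\frac12$ for all $k_0\le k<N$.

If $k_0>0$, then $\Theta(z^{k_0-1})>\frac12$, and (15) gives $\theta(z^{k_0-1})\ge2^{-16L}$. By (16) and (15),

$$\|H(z^{k_0})\|\ge2^{-32L-6}.$$

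If $k_0=0$, this inequality holds by hypothesis. In either case, (15) yields $\theta(z^{k_0})\ge2^{-68L^2}\ge\delta$. Together with $\Theta\le3\cdot2^L$ and $\|H\|\le2^L$, this shows that $z^{k_0}\in\mathcal N$.

*Step 3: the remaining steps are controlled.* Let $k_0\le k<N$. Since $\theta(z^k)>\bar\theta$, (16) and (15) give

$$\|H(z^{k+1})\|\ge(\bar\theta/8)^2\ge2^{-302L^2}.$$

Hence $\psi(z^{k+1})\ge-420L^3$ by (14). Combining (3) and (13), we obtain

$$\frac{t_k\tau_k}{\min_iv_i^k}\le2m+\frac{\psi(z^k)-\psi(z^{k+1})}{\gamma}\le2L+2^L(L+420L^3)\le\Gamma.$$

As $\Theta(z^k)\le\frac12$, the step is controlled. Theorem 5, applied to $z^{k_0},\dots,z^N$, completes the proof. $\square$

The experiments in [8] use $\zeta=2m$, $\gamma=10^{-2}$, $x^0\in\{0,10\cdot\mathbf 1\}$, $\lambda^0=5\cdot\mathbf 1$ and $w^0_i=\max\{5,\,5-E_ix^0+c_i(x^0)\}$. For problem (8), the components of $H(z^0)$ are then bounded by an absolute constant, and those of $(r^0,v^0)$ are at least 5.

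So for any fixed rational $\alpha\in(0,\frac12]$, the hypotheses hold with $L=O(n\log n)$. Each coefficient, and the accuracy $\varepsilon=4^{1-n}\delta^2$, has $O(n^2\log^2n)$ digits. Consequently, under (2), Algorithm 1 admits no iteration bound that is polynomial in the input length and $\log(1/\varepsilon)$.

## 5 Conclusions

Condition (2) was introduced to keep a Newton matrix nonsingular. It also makes the dual operator monotone, and for affine rational data this structure gives exact polynomial solvability under a weaker assumption. The potential reduction algorithm can nevertheless take exponentially many steps, however weak the coupling is. This lower bound is a worst-case statement in exact arithmetic, at accuracies far beyond practical tolerances, so it is compatible with the good numerical behavior reported in [8].

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2, 140–178 (2018)
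2. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
3. Chan, D., Pang, J.-S.: The generalized quasi-variational inequality problem. Math. Oper. Res. 7, 211–222 (1982)
4. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. 113, 1–14 (2008)
5. Dreves, A., Facchinei, F., Kanzow, C., Sagratella, S.: On the solution of the KKT conditions of generalized Nash equilibrium problems. SIAM J. Optim. 21, 1082–1108 (2011)
6. Dreves, A., Sagratella, S.: Nonsingularity and stationarity results for quasi-variational inequalities. J. Optim. Theory Appl. 185, 711–743 (2020)
7. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
8. Facchinei, F., Kanzow, C., Sagratella, S.: Solving quasi-variational inequalities via their KKT conditions. Math. Program. 144, 369–412 (2014). Theorem numbers refer to Preprint 305, University of Würzburg (2012)
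9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
10. Jardim, M., Sagastizábal, C., Solodov, M.: Solving quasi-variational inequalities using the progressive decoupling of linkages. arXiv:2608.27694 (2026)
11. Kaul, M., Végh, L.A.: Markov decision processes have exponential straight line complexity. arXiv:2612.34243 (2026)
12. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Shisha, O. (ed.) Inequalities III. Academic Press, New York (1972)
13. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer, Berlin (1991)
14. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: Polynomial solvability of convex quadratic programming. Soviet Math. Dokl. 20, 1108–1111 (1979)
15. Lüthi, H.-J.: On the solution of variational inequalities by the ellipsoid method. Math. Oper. Res. 10, 515–522 (1985)
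16. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
17. Mangasarian, O.L., Shiau, T.-H.: Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM J. Control Optim. 25, 583–595 (1987)
18. Monteiro, R.D.C., Pang, J.-S.: A potential reduction Newton method for constrained equations. SIAM J. Optim. 9, 729–754 (1999)
19. Mosco, U.: Dual variational inequalities. J. Math. Anal. Appl. 40, 202–206 (1972)
20. Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. 31, 1383–1396 (2011)
21. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
22. Telgarsky, M.: Benefits of depth in neural networks. In: Proceedings of the 29th Conference on Learning Theory (2016)
23. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38, 431–446 (2000)
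24. Wachsmuth, G.: Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
25. Zhang, Y.: On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. SIAM J. Optim. 4, 208–227 (1994)

## A Appendix on Parametric Linear Programs

*Proof of Lemma 1* (a) Let $P_i:=\{y\mid E_jy\le\hat b_j\ \forall j\le i\}$, with $P_0=\mathbb R^n$. A linear program with finite value attains it, so each $P_i$ is nonempty by induction. If $Ey\le b$ is consistent, induction also gives $\hat b=b$.

We claim that each $P_i$ is described by a subsystem of the *original* system $Ey\le b$, with some inequalities turned into equations. If $\hat b_i=b_i$, append the $i$-th inequality to the description of $P_{i-1}$. Otherwise $P_i$ is the face of $P_{i-1}$ on which $E_iy$ is minimal, and a face is obtained by turning inequalities into equations. This proves the claim.

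Thus each $\hat b_i$ is either $b_i$ or the value of a linear program whose data are entries of $E$ and $b$. It has polynomial length, and the recursion takes polynomial time. The claim also shows that

$$\text{every vertex of the pointed polyhedron }P(b)\cap V\text{ equals }E_B^+b_B\text{ for some basis }B.\tag{17}$$

(b) The first statement is linear programming duality. Also by duality, the infimum in the definition of $\hat b_i$ is either always $-\infty$ or the maximum of finitely many fixed linear functions of $\hat b_1,\dots,\hat b_{i-1}$. Hence $b\mapsto\hat b$ is continuous.

Now let $y^k\in S(p^k,b^k)$ with $(p^k,b^k,y^k)\to(p,b,y)$. Pass to a subsequence on which the active set $I$ of $y^k$ in $Ey\le\hat b^k$ is constant. Then $y\in P(b)$, and the constraints in $I$ are active at $y$. Each $-p^k$ lies in the closed cone generated by the rows in $I$, and so does $-p$. Therefore $y\in S(p,b)$.

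(c) Denote the convex hull in the statement by $D$. The set $S(p,b)$ is the sum of the convex hull of the optimal vertices of $P(b)\cap V$ and the cone $\{d\mid Ed\le0,\ p^Td=0\}$. This cone does not depend on $b$, and $D$ is convex. We may therefore assume that $y$ is a vertex of $P(b)\cap V$.

The costs in $V$ for which $y$ is optimal form a convex cone that contains $p$ and has nonempty interior in $V$. Choose $\tilde p$ in this cone, arbitrarily close to $p$, and outside all proper subspaces of $V$ spanned by rows of $E$.

Put $b(t):=b+t(b'-b)$ for $t\in[0,1]$. Since $\tilde p\in\mathcal C$, the set $S(\tilde p,b(t))$ is nonempty. By the choice of $\tilde p$, the rows in the support of any optimal multiplier span $V$. Complementary slackness then shows that $S(\tilde p,b(t))\cap V$ is a single vertex $y(t)$, and $y(0)=y$.

By (17), $y(t)$ is selected from the finitely many affine functions $t\mapsto E_B^+b(t)_B$. It is thus bounded, and by (b) it is continuous. Two distinct affine functions agree for at most one $t$, so $y(\cdot)$ is piecewise affine with slopes of the form $E_B^+(b'-b)_B$. It follows that $y(1)-y\in D$.

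Finally, let $\tilde p\to p$. Along a subsequence, $y(1)$ is a fixed vertex $y'$ of $P(b')\cap V$. Then $y'-y\in D$, and $y'\in S(p,b')$ by (b). $\square$
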